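# The price of the oracle in global denoising

Claude

*Autonomous unpublished manuscript*

**Abstract** Global denoising relies on a non-local means filter that is computed on the clean image and symmetrized by the Sinkhorn algorithm. Houdard, Almansa and Delon asked whether this oracle can be removed, and which infinite images can be denoised with vanishing error. We study both questions for Gaussian noise of known level $\sigma$, through the *spread* of the filter, that is, the mean squared distance between the patches it averages. For every prior with a finite second moment, in every dimension, the Bayes risk is bounded below by a multiple of the spread at any bandwidth $h<\sqrt2\sigma$, and above by a multiple of the spread at any $h>2\sigma$. Both thresholds are sharp. For every bounded image, an estimator using no oracle attains a multiple of the spread at $h\ge(2+\eta)\sigma$, plus a term proportional to the trace of the filter. This estimator uses an exhaustive search. Finally, a bounded stationary field can be denoised with vanishing error at some positive noise level if and only if its rate-distortion function has a finite slope at zero.

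**Keywords** Global denoising · Oracle inequality · Sinkhorn symmetrization · Asymptotic study

## 1 Introduction

Let an image $\mathbf u$ with $N$ pixels be observed as

$$\widetilde{\mathbf u}=\mathbf u+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_N),$$

with $\sigma$ known, and let $\mathrm{MSE}(\widehat{\mathbf u}|\mathbf u)=\mathbb E\|\widehat{\mathbf u}-\mathbf u\|^2/N$. There are two opposite views on this error for large $N$. Levin *et al.* [12] argued that it has a positive floor. Talebi and Milanfar [20] argued that for an oracle global filter it tends to zero.

Houdard, Almansa and Delon [9] identified two oracles in the second argument. The *$W$-oracle* builds a filter $W$ from the clean image, and the *$\lambda$-oracle* tunes its eigenvalues. They removed the $\lambda$-oracle with the theorem of Donoho and Johnstone [6], and pointed out that no comparable tool exists for the $W$-oracle. Two questions follow from their work.

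1. What part of the performance of the $W$-oracle is attainable from the noisy image alone?
2. Without an oracle, which infinite images can be denoised with vanishing error?

We show that both are governed by the spread of $W$. Theorem 1 compares it in both directions with the Bayes risk, with dimension-free constants and sharp ranges of bandwidths. Theorem 2 is a Donoho–Johnstone inequality for the $W$-oracle, valid for every bounded image. Theorems 3 and 4 locate the critical noise level for vanishing error within a factor $\sqrt2$. The converse covers all algorithms for a bounded stationary field, and all sliding-window algorithms for a single bounded image.

Several earlier lines of work are close. Universal denoisers [21, 19] asymptotically attain the optimal error, but do not say how large it is. Denoising by compression [16, 5, 23] has finite-sample guarantees of the form distortion plus $\sigma^2$ times rate [23, Theorem 1]. Such a bound cannot vanish for an image of positive entropy, whereas ours can. Exact recovery of infinite signals is studied in [8, 11]. Chan, Zickler and Lu [3] relate Sinkhorn symmetrization to Gaussian mixtures. Closest to Theorem 1, Liu [15] and Zadik [22] use the self-coupling problem of Section 2.1 to study Gaussian widths, and [22, 24] compare rate-distortion integrals with the Bayes risk *integrated over noise levels*. Our questions need a two-sided comparison at each noise level, which to our knowledge is new.

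Section 2 proves this comparison, Section 3 removes the oracle, and Section 4 treats infinite images.

## 2 The $W$-oracle and the Bayes risk

### 2.1 Symmetrized filters: a short reminder

Images are defined on a periodic $n\times n$ grid, with $N=n^2$. For $p\le n$ and $d=p^2$, let $x_i=P_i\mathbf u\in\mathbb R^d$ be the $p\times p$ patch at pixel $i$. The $W$-oracle of bandwidth $h$ is the doubly stochastic matrix

$$W_{ij}=a_ia_j\exp\left(-\frac{\|x_i-x_j\|^2}{2h^2}\right),\qquad a_i>0. \tag{1}$$

As in [9], the squared distance is not divided by $d$. The eigenvalues $\lambda_j$ of $W$ lie in $[0,1]$, and one of them equals $1$.

This filter has a version for any random vector $X\in\mathbb R^d$ with a finite second moment. We write $I$ for mutual information and $H$ for entropy or differential entropy, in nats. A *self-coupling* is a pair $(X,X')$ in which $X'$ has the law of $X$. The functional

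$$\mathbb E\|X-X'\|^2+2h^2I(X;X') \tag{2}$$

has a unique minimizer among self-couplings, by weak compactness, lower semicontinuity and strict convexity. We call it the *Sinkhorn coupling*, and define its *spread* as

$$S(h)=\mathbb E\|X-X'\|^2 .$$

If $X$ is a uniformly chosen patch of $\mathbf u$, the Sinkhorn coupling selects $(x_i,x_j)$ with probability $W_{ij}/N$. Indeed, $a_i$ depends only on $x_i$, so (2) equals a constant plus $2h^2$ times the relative entropy with respect to this law.

Let $(v_j)$ be an orthonormal eigenbasis of $W$, and put $\bar b_j^2=d^{-1}\|\sum_iv_j(i)x_i\|^2$. This is the squared $j$-th coefficient of the image, averaged over $d$ translations. Then

$$\frac{S(h)}{d}=\frac1{Nd}\sum_{i,j}W_{ij}\|x_i-x_j\|^2=\frac2N\sum_j(1-\lambda_j)\bar b_j^2 . \tag{3}$$

### 2.2 A two-sided bound

Let $Y=X+\epsilon$, with $\epsilon\sim\mathcal N(0,\sigma^2I_d)$ independent of $X$. The Bayes risk is $\mathrm{MMSE}(\sigma)=\mathbb E\|X-\mathbb E[X|Y]\|^2$. The vector $X$ may be a patch or a whole image.

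**Theorem 1 (Bayes risk)** *For every dimension $d$ and every $X$ with a finite second moment,*

$$\mathrm{MMSE}(\sigma)\ \ge\ \frac12\Big(1-\frac{h^2}{2\sigma^2}\Big)S(h)\qquad\text{if }h<\sqrt2\sigma, \tag{4}$$

$$\mathrm{MMSE}(\sigma)\ \le\ \Big(1-\frac{4\sigma^2}{h^2}\Big)^{-1}S(h)\qquad\text{if }h>2\sigma. \tag{5}$$

*In particular, $\frac14S(\sigma)\le\mathrm{MMSE}(\sigma)\le\frac95S(3\sigma)$.*

*No positive finite constant depending only on $h/\sigma$ makes (4) true for an $h>\sqrt2\sigma$, or (5) true for an $h<2\sigma$.*

We prove (5) and (4) in the next two subsections. Sharpness is proved in Appendix A.

### 2.3 Upper bound

We use a standard bound on how much an estimate can correlate with the noise; see Russo and Zou [18].

**Lemma 1** *For any square-integrable random vector $V$ and any real $t$,*

$$t\,\mathbb E\langle\epsilon,V-X\rangle\le I(\epsilon;V|X)+\tfrac12t^2\sigma^2\,\mathbb E\|V-X\|^2 .$$

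*Proof* By independence, $I(\epsilon;V|X)=I(\epsilon;(V,X))$. Under the product of the laws of $\epsilon$ and $(V,X)$, the variable $\exp(t\langle\epsilon,V-X\rangle-\frac12t^2\sigma^2\|V-X\|^2)$ has mean one. The Donsker–Varadhan inequality gives the result. $\square$

*Proof (of (5))* Take the Sinkhorn coupling $(X,X')$ independent of $\epsilon$, and write $S=S(h)$. Given $Y$, draw $V$ afresh from the conditional law of $X'$ given $Y$. Then $(Y,V)$ has the law of $(Y,X')$. Since $V$ is a randomized function of $Y$,

$$\Delta:=\mathbb E\|V-X\|^2\ge\mathrm{MMSE}(\sigma).$$

Expanding $\mathbb E\|Y-V\|^2=\mathbb E\|Y-X'\|^2=d\sigma^2+S$ gives

$$\mathbb E\langle\epsilon,V-X\rangle=(\Delta-S)/2 .$$

By the chain rule and data processing,

$$I(X;V)+I(\epsilon;V|X)=I(Y;V)=I(Y;X')\le I(X;X').$$

The pair $(X,V)$ is a self-coupling, so minimality in (2) yields

$$0\le I(\epsilon;V|X)\le I(X;X')-I(X;V)\le\frac{\Delta-S}{2h^2}.$$

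Optimizing $t$ in Lemma 1, we obtain

$$\frac{(\Delta-S)^2}4\le2\sigma^2\Delta\, I(\epsilon;V|X)\le\frac{\sigma^2}{h^2}\Delta(\Delta-S).$$

Hence $\Delta-S\le4\sigma^2\Delta/h^2$, which implies (5). $\square$

### 2.4 Lower bound

The usual capacity bound for the Gaussian channel gives the next proposition with $2\sigma^2$ in place of $4\sigma^2$. The equality of the two marginals gains a factor two, and this produces the sharp threshold.

**Proposition 1** *Every self-coupling satisfies*

$$I(X;Y)\le I(X;X')+\frac{\mathbb E\|X-X'\|^2}{4\sigma^2}.$$

We first need a scalar lemma. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma 2** *Let $X$ be real and square-integrable, let $Z\sim\mathcal N(0,1)$ be independent of $X$, and let $Y=X+Z$. Set $T(y)=\Phi^{-1}(\mathbb P(Y\le y))$. Then $G=T(Y)$ is standard normal, and*

$$\mathbb E[XG]\ge2\big(H(Y)-H(Z)\big).$$

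*Proof* The function $J=\varphi\circ\Phi^{-1}$ is concave, since $J''=-1/J$. The density $q$ of $Y$ therefore satisfies

$$q(y)=\mathbb E\,J(\Phi(y-X))\le J(\mathbb E\,\Phi(y-X))=\varphi(T(y)).$$

Also $q=(\varphi\circ T)\,T'$. Thus $G$ is standard normal, $0<T'\le1$, and

$$H(Y)-H(Z)=-\mathbb E\log T'(Y).$$

Gaussian integration by parts in $Z$ gives $\mathbb E[ZG]=\mathbb E\,T'(Y)$. Integration by parts in $G$ gives

$$\mathbb E[YG]=\mathbb E[G\,T^{-1}(G)]=\mathbb E[1/T'(Y)].$$

The latter is justified by Tonelli's theorem, because $T^{-1}$ is increasing. Subtract the two identities and use $1/x-x\ge-2\log x$ on $(0,1]$. $\square$

*Proof (of Proposition 1)* By scaling, take $\sigma=1$. We may assume that $I(X;X')<\infty$ and that $\epsilon$ is independent of $(X,X')$. Put $D=\mathbb E\|X-X'\|^2$ and $A=I(X;Y|X')<\infty$. First,

$$I(X;Y)\le I(X;(X',Y))=I(X;X')+A. \tag{6}$$

We now derive a second bound, in which $A$ has the opposite sign.

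Let $\mathcal F_k$ be generated by $X',Y_1,\dots,Y_{k-1}$. The coordinate $\epsilon_k$ is independent of $(\mathcal F_k,X_k)$, so Lemma 2 applies to $X_k$ and $Y_k$ conditionally on $\mathcal F_k$. It gives a variable $G_k$ that is standard normal given $\mathcal F_k$; this is the Knothe–Rosenblatt construction. The vector $G=(G_k)$ is a function of $(X',Y)$, is standard normal, and is independent of $X'$. Moreover,

$$\mathbb E\langle X,G\rangle\ge2\sum_k\big(H(Y_k|\mathcal F_k)-H(\epsilon_k)\big)=2A.$$

The vector $Y'=X'+G$ has the law of $Y$, and

$$\mathbb E\|Y'-X\|^2=d+D-2\mathbb E\langle X,G\rangle\le d+D-4A.$$

Comparing the conditional law of $Y'$ given $X$ with $\mathcal N(X,I_d)$ gives

$$H(Y'|X)\le H(\epsilon)+\tfrac12\big(\mathbb E\|Y'-X\|^2-d\big)\le H(\epsilon)+D/2-2A.$$

By data processing, $I(X;Y')\le I(X;X')+A$. Therefore

$$I(X;Y)=H(Y')-H(\epsilon)=I(X;Y')+H(Y'|X)-H(\epsilon)\le I(X;X')+D/2-A.$$

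Averaging this inequality with (6) completes the proof. $\square$

*Proof (of (4))* As in [22, Lemma 2.4], let $X''$ be a fresh sample from the posterior of $X$ given $Y$. Then $(X,X'')$ is a self-coupling with $\mathbb E\|X-X''\|^2=2\,\mathrm{MMSE}(\sigma)$ and $I(X;X'')\le I(X;Y)$. For the Sinkhorn coupling, minimality and Proposition 1 give

$$S(h)+2h^2I(X;X')\le2\,\mathrm{MMSE}(\sigma)+2h^2\Big(I(X;X')+\frac{S(h)}{4\sigma^2}\Big).$$

The information terms cancel, leaving (4). $\square$

## 3 Non-oracle case

### 3.1 An oracle inequality

The Bayes estimator needs the law of $X$. We now suppose that only the noisy image is available.

**Theorem 2 (Removing the $W$-oracle)** *Fix $\eta,L>0$ and put $\Lambda=\log(N(3+L^2/\sigma^2))$. There is an estimator $\widehat{\mathbf u}$, depending only on $\widetilde{\mathbf u},\sigma,L,\eta$, with the following property. For every $\mathbf u\in[0,L]^N$, every $p\le n$ and every $h\ge(2+\eta)\sigma$,*

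$$\mathrm{MSE}(\widehat{\mathbf u}|\mathbf u)\le\frac{C_\eta}N\sum_{j=1}^N\Big((1-\lambda_j)\,\bar b_j^2+d\Lambda\,\sigma^2\lambda_j\Big), \tag{7}$$

*where $\lambda_j$ and $\bar b_j$ refer to the oracle filter (1), and $C_\eta$ depends only on $\eta$.*

*For a fixed ratio $h/\sigma<2$, no estimator satisfies (7) with a constant independent of $N$ and $L/\sigma$, even for $p=1$.*

For comparison, the error of the oracle filter itself is [9, Proposition 1]

$$\frac1N\sum_j\Big((1-\lambda_j)^2b_j^2+\sigma^2\lambda_j^2\Big),\qquad b_j=\langle v_j,\mathbf u\rangle .$$

Thus removing the oracle costs the squares on $1-\lambda_j$ and $\lambda_j$, an average over translations, and a factor $d\Lambda$ in the variance. By (3) and (4), the unsquared bias is also necessary at small bandwidths: for $h<\sqrt2\sigma$, it bounds below, up to a constant, the error per pixel of every map from noisy patches to clean patches.

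The proof shows that the oracle filter can be replaced by a dictionary of $O(\operatorname{tr}W)$ patches, which is small enough to be selected from the data.

### 3.2 The estimator

We use the noise splitting device of Nemirovski [17]. Put $s=(1+\eta/4)\sigma$, and define $\alpha>0$ by $s^2=(1+\alpha^2)\sigma^2$. Draw an independent $\xi\sim\mathcal N(0,\sigma^2I_N)$ and set

$$\mathbf y'=\widetilde{\mathbf u}+\alpha\xi,\qquad \mathbf y''=\widetilde{\mathbf u}-\xi/\alpha .$$

These are independent noisy copies of $\mathbf u$, with variances $s^2$ and $\tau^2=(1+\alpha^{-2})\sigma^2$.

A *dictionary* $\mathcal D$ consists of positive integers $p\le n$, $k$ and $m$, patches $c_1,\dots,c_k\in\frac Lm\{0,\dots,m\}^d$, and offsets $\theta_1,\dots,\theta_k\in\frac1m\{0,\dots,m^2\}$. It defines the patch rule

$$f(y)=\sum_{l=1}^kw_l(y)c_l,\qquad w_l(y)=\frac{e^{\theta_l-\|y-c_l\|^2/(4s^2)}}{\sum_je^{\theta_j-\|y-c_j\|^2/(4s^2)}}, \tag{8}$$

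and the image $\mathbf u_{\mathcal D}=d^{-1}\sum_iP_i^Tf(P_i\mathbf y')$. The temperature $4s^2$ is that of Leung and Barron [10].

Give $\mathcal D$ the length $\ell(\mathcal D)=2k(d+2)\log(m+1)$. There are at most $(m+1)^{k(d+2)}$ dictionaries with given $p,k,m$, so

$$\sum_{\mathcal D}e^{-\ell(\mathcal D)}\le\sum_{p,k,m\ge1}(m+1)^{-k(p^2+2)}\le4\sum_{m\ge1}(m+1)^{-3}<1.$$

The estimator $\widehat{\mathbf u}$ is the image $\mathbf u_{\mathcal D}$ that minimizes

$$\|\mathbf y''-\mathbf u_{\mathcal D}\|^2+4\tau^2\ell(\mathcal D).$$

A minimizer exists because $\ell$ has finite sublevel sets. Averaging over $\xi$ would remove the randomization without increasing the error.

The next lemma is the usual bound for complexity penalties [1].

**Lemma 3** *For every fixed dictionary, $\mathbb E\|\widehat{\mathbf u}-\mathbf u\|^2\le2\mathbb E\|\mathbf u_{\mathcal D}-\mathbf u\|^2+8\tau^2\ell(\mathcal D)$.*

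*Proof* Condition on $\mathbf y'$. Put $\epsilon''=\mathbf y''-\mathbf u$, $e_{\mathcal D}=\mathbf u_{\mathcal D}-\mathbf u$, and

$$M=\sup_{\mathcal D}\big\{2\langle\epsilon'',e_{\mathcal D}\rangle-\tfrac12\|e_{\mathcal D}\|^2-4\tau^2\ell(\mathcal D)\big\}.$$

Then $\mathbb Ee^{M/(4\tau^2)}\le\sum e^{-\ell(\mathcal D)}\le1$, so $\mathbb EM\le0$. By the definition of $\widehat{\mathbf u}$,

$$\tfrac12\|\widehat{\mathbf u}-\mathbf u\|^2\le M+\|e_{\mathcal D}\|^2-2\langle\epsilon'',e_{\mathcal D}\rangle+4\tau^2\ell(\mathcal D).$$

Take expectations. $\square$

Each pixel of $\mathbf u_{\mathcal D}$ is a mean of $d$ patch estimates. If $X$ is a uniformly chosen patch of $\mathbf u$ and $Z$ is an independent standard normal vector, convexity gives

$$\mathrm{MSE}(\widehat{\mathbf u}|\mathbf u)\le\frac2d\,\mathbb E\|f(X+sZ)-X\|^2+\frac{8\tau^2\ell(\mathcal D)}N. \tag{9}$$

### 3.3 From the filter to a dictionary

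Lemma 4 provides the patches of the dictionary, and Lemma 5 provides its offsets.

**Lemma 4** *There is a set $\mathcal C$ of at most $8\operatorname{tr}W$ patches of $\mathbf u$ such that*

$$\sum_i\operatorname{dist}(x_i,\mathcal C)^2\le288\sum_{i,j}W_{ij}\|x_i-x_j\|^2.$$

*Proof* Put $r_i^2=\sum_jW_{ij}\|x_i-x_j\|^2$, and write $j\prec i$ when $a_j<a_i$. Call $i$ *good* if $\sum_{j\prec i}W_{ij}\le3/4$, and *bad* otherwise. An index minimizing $a_i$ is good.

Let $i$ be good, and let $B_i=\{j:\|x_j-x_i\|\le\sqrt8\,r_i\}$. By Markov's inequality, row $i$ of $W$ gives $B_i$ a mass of at least $7/8$. It therefore gives a mass of at least $1/8$ to the indices $j\in B_i$ with $a_j\ge a_i$. For these indices $W_{ij}\le a_j^2=W_{jj}$. Hence

$$\sum_{j\in B_i}W_{jj}\ge1/8.$$

We now use the greedy selection of Lin and Vitter [14]. Scan the good indices by increasing $r_i$, and keep $i$ if $B_i$ is disjoint from the sets already kept. At most $8\operatorname{tr}W$ indices are kept. Let $\mathcal C$ be the set of their patches, and let $\delta_i=\operatorname{dist}(x_i,\mathcal C)$. For good $i$, the set $B_i$ meets a kept $B_j$ with $r_j\le r_i$, so $\delta_i^2\le32r_i^2$.

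For bad $i$, multiply $\delta_i^2\le2\|x_i-x_j\|^2+2\delta_j^2$ by $W_{ij}$ and sum over $j\prec i$:

$$\tfrac34\delta_i^2\le2r_i^2+2\sum_{j\prec i}W_{ij}\delta_j^2 .$$

Since $W$ is symmetric and stochastic, $\sum_{i\succ j}W_{ij}$ is less than $1/4$ when $j$ is bad, and at most $1$ when $j$ is good. Summing over bad $i$ gives

$$\tfrac34\sum_{\rm bad}\delta_i^2\le2\sum_{\rm bad}r_i^2+\tfrac12\sum_{\rm bad}\delta_i^2+2\sum_{\rm good}\delta_i^2 .$$

Thus $\sum_i\delta_i^2\le8\sum_{\rm bad}r_i^2+9\sum_{\rm good}\delta_i^2\le288\sum_ir_i^2$. $\square$

**Lemma 5** *Let $X$ take values in $[0,L]^d$, and let $h>2s$. Let $Q$ be a measurable map onto distinct points $c_1,\dots,c_k\in[0,L]^d$, with $\nu_l=\mathbb P(Q(X)=c_l)>0$. Put $\delta=\mathbb E\|X-Q(X)\|^2$. There are real offsets*

$$0\le\theta_l\le\log(1/\min_j\nu_j)+dL^2/s^2$$

*for which the rule (8) satisfies*

$$\mathbb E\|f(X+sZ)-X\|^2\le\frac{8\,(S(h)+\delta)}{(1-2s/h)^2}.$$

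*Proof* Put $Y=X+sZ$ and $S=S(h)$.

*Choice of the offsets.* The concave function

$$\theta\mapsto\sum_l\nu_l\theta_l-\mathbb E\log\sum_le^{\theta_l-\|Y-c_l\|^2/(4s^2)}$$

is invariant under adding a constant to all offsets. It tends to $-\infty$ as $\max\theta-\min\theta\to\infty$. It thus has a maximizer with $\min\theta=0$, at which $\mathbb E\,w_l(Y)=\nu_l$ for all $l$. For any $j$ and $l$,

$$\nu_l\le e^{\theta_l-\theta_j}\,\mathbb E\,e^{(\|Y-c_j\|^2-\|Y-c_l\|^2)/(4s^2)}\le e^{\theta_l-\theta_j+3dL^2/(8s^2)},$$

which gives the stated range.

Given $(X,Y)$, let $V=c_l$ with probability $w_l(Y)$. Then $V$ has the law $\nu$ of $Q(X)$. By Jensen's inequality, it suffices to bound $\Delta=\mathbb E\|V-X\|^2$.

*First comparison.* For any $V'$ of law $\nu$, the quantity $\mathbb E\|Y-V'\|^2+4s^2I(Y;V')$ equals a constant plus $4s^2$ times the mean relative entropy of the law of $V'$ given $Y$ with respect to $w(Y)$. It is therefore minimized by $V$.

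Take $V'=Q(X')$, where the Sinkhorn coupling $(X,X')$ is independent of $Z$. This gives

$$\mathbb E\|Y-V\|^2+4s^2I(Y;V)\le ds^2+(\sqrt S+\sqrt\delta)^2+4s^2I(X;X').$$

We have $I(Y;V)=I(X;V)+I(Z;V|X)$. By Lemma 1 at noise level $s$, with $t=1/(2s^2)$, the left side is at least $ds^2+\Delta/2+4s^2I(X;V)$. Hence

$$\Delta\le2(\sqrt S+\sqrt\delta)^2+8s^2\big(I(X;X')-I(X;V)\big). \tag{10}$$

*Second comparison.* Given $V=c_l$, draw $X''$ afresh from the law of $X$ given $Q(X)=c_l$. Then $(X,X'')$ is a self-coupling, with $I(X;X'')\le I(X;V)$ and $\mathbb E\|X-X''\|^2\le(\sqrt\Delta+\sqrt\delta)^2$. Minimality in (2) gives

$$2h^2\big(I(X;X')-I(X;V)\big)\le(\sqrt\Delta+\sqrt\delta)^2 .$$

Insert this in (10) and take square roots:

$$(1-2s/h)\sqrt\Delta\le\sqrt{2S}+(1+\sqrt2)\sqrt\delta .$$

The Cauchy–Schwarz inequality concludes, since $2+(1+\sqrt2)^2<8$. $\square$

*Proof (of Theorem 2)* Fix $\mathbf u$, $p$ and $h$, and let $X$ be a uniformly chosen patch. Take $m=\lceil N(1+L^2/\sigma^2)\rceil$, so that $L^2/m^2\le\sigma^2/N$ and $\log(m+1)\le\Lambda$.

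Round the patches of Lemma 4 to the grid of step $L/m$. Let $Q$ send each patch to a nearest rounded one, and discard the unused ones. Then

$$k\le8\operatorname{tr}W,\qquad \nu_l\ge1/N,\qquad \delta\le576\,S(h)+2d\sigma^2/N .$$

The offsets of Lemma 5 lie in $[0,m]$, since $d\le N$. Round them down to multiples of $1/m$. Each new weight is at least $e^{-1/m}$ times the old one, so $f$ moves by at most $\sqrt dL/m$.

Since $2s/h\le(2+\eta/2)/(2+\eta)<1$, we obtain a dictionary with

$$\mathbb E\|f(X+sZ)-X\|^2\le C_\eta\big(S(h)+d\sigma^2/N\big),\qquad \ell(\mathcal D)\le48\,d\Lambda\operatorname{tr}W .$$

Now (7) follows from (9), (3) and $\operatorname{tr}W\ge1$. The last assertion is proved in Appendix A. $\square$

## 4 Asymptotic study

Let $\mathbf U:\mathbb Z^2\to[0,L]$ be an infinite image, and let $\mathbf u^N$ be its restriction to an $n\times n$ square. We use the conventions $\sup\emptyset=0$, $1/0=\infty$ and $1/\infty=0$.

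### 4.1 A single infinite image

Let $S_{p,N}(h)$ be the spread of the oracle filter of $\mathbf u^N$. Define

$$\bar S(h)=\inf_p\ \limsup_{N\to\infty}\frac{S_{p,N}(h)}{p^2},\qquad h_c=\sup\{h>0:\bar S(h)=0\}.$$

A lower bound for one image must restrict the algorithms, since an algorithm could simply output that image. A *sliding-window estimator* computes every pixel by applying the same function to the surrounding noisy square of a fixed radius $r$. This function may depend on $N$ and on $\mathbf U$.

**Theorem 3 (Single image)** *For every $\mathbf U:\mathbb Z^2\to[0,L]$:*

1. *The estimator of Theorem 2 satisfies $\limsup_N\mathrm{MSE}\le C_\eta\bar S(h)$ for $h\ge(2+\eta)\sigma$.*
2. *Every sliding-window estimator satisfies $\limsup_N\mathrm{MSE}\ge\frac12(1-\frac{h^2}{2\sigma^2})\bar S(h)$ for $h<\sqrt2\sigma$.*

*Thus vanishing error is attainable without an oracle if $\sigma<h_c/2$. If $\sigma>h_c/\sqrt2$, sliding-window estimators of all radii share a positive error floor.*

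*Proof* By (1), $a_i\sum_ja_j\le e^{dL^2/(2h^2)}$ for every $i$. Hence $\operatorname{tr}W=\sum_ia_i^2\le e^{dL^2/(2h^2)}$. For fixed $p$, the variance term in (7) therefore tends to zero, which proves the first claim.

For the second, clip the estimator to $[0,L]$ and apply it inside a noisy $p\times p$ patch. Estimate by zero the at most $4rp$ pixels whose windows leave the patch. For a uniformly chosen patch, this shows that

$$\mathrm{MMSE}(\sigma)/p^2\le\mathrm{MSE}+4rL^2/p .$$

Apply (4), let $N\to\infty$, and then let $p\to\infty$. $\square$

### 4.2 Stationary models

Now let $\mathbf U$ be a stationary random field with values in $[0,L]$. Let $X_p$ be its $p\times p$ patch, with spread $S_p$ and Bayes risk $\mathrm{MMSE}_p$. In this subsection we set $\bar S(h)=\inf_pS_p(h)/p^2$, and define $h_c$ from it as before.

Tiling a large square by small ones shows that

$$e(\sigma):=\lim_{p\to\infty}\frac{\mathrm{MMSE}_p(\sigma)}{p^2}=\inf_p\frac{\mathrm{MMSE}_p(\sigma)}{p^2}.$$

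This is the best asymptotic error of any algorithm, even one that knows the law of $\mathbf U$. It is nondecreasing in $\sigma$. The *critical noise level* is $\sigma_c=\sup\{\sigma>0:e(\sigma)=0\}$.

For $D>0$, Shannon's rate-distortion function [2] is

$$R(D)=\inf_p\ \inf\big\{I(X_p;V)/p^2:\ \mathbb E\|X_p-V\|^2\le p^2D\big\}.$$

Its slope at zero, in absolute value, is

$$\kappa=\sup_{D>0}\frac{R(0^+)-R(D)}D,$$

with $\kappa=\infty$ when $R(0^+)=\infty$.

**Theorem 4 (Condition of convergence)** *For every stationary field with values in $[0,L]$,*

$$\frac{h_c}2\le\sigma_c\le\frac{h_c}{\sqrt2},\qquad\qquad\frac1{8\kappa}\le\sigma_c^2\le\frac1{2\kappa}.$$

*In particular, some algorithm has vanishing expected error at some positive noise level if and only if $\kappa<\infty$. For each $\sigma<h_c/2$, and hence for each $\sigma<\sigma_c/\sqrt2$, the estimator of Theorem 2 has vanishing expected error when $\eta$ is small enough.*

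The comparison with $\kappa$ uses a variant of Theorem 1.

**Lemma 6** *Let $(X,X')$ minimize (2) with no constraint on the law of $X'$, and put $D=\mathbb E\|X-X'\|^2$. Then*

$$(1-h^2/\sigma^2)D\le\mathrm{MMSE}(\sigma),\qquad(1-4\sigma^2/h^2)\,\mathrm{MMSE}(\sigma)\le D.$$

*Proof* A minimizer exists by tightness and lower semicontinuity. The proof of (5) applies unchanged and gives the second inequality. For the first, compare $X'$ with $\mathbb E[X|Y]$. Its distortion is $\mathrm{MMSE}(\sigma)$, and its information about $X$ is at most

$$I(X;Y)\le I(X;X')+I(X;Y|X')\le I(X;X')+D/(2\sigma^2).\qquad\square$$

*Proof (of Theorem 4)* Divide (4) and (5) for $X_p$ by $p^2$, and take infima over $p$. This gives the bounds involving $h_c$.

Next, suppose that $\bar S(h)=0$ for some $h\ge(2+\eta)\sigma$. Fix $p$ and $\gamma>0$. Apply Lemma 5 to $X_p$, with $Q$ the rounding to a fine grid and cells of probability zero discarded. Then round the offsets finely. This gives a dictionary, independent of $N$, whose patch risk is at most $C_\eta S_p(h)+\gamma$. All but $O(pn)$ of the periodic patches of $\mathbf u^N$ have the law of $X_p$. Averaging (9) over $\mathbf U$ therefore gives

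$$\limsup_N\mathbb E\,\mathrm{MSE}\le2(C_\eta S_p(h)+\gamma)/p^2 .$$

The infimum of the right side over $\gamma$ and $p$ is zero.

It remains to compare $\sigma_c$ with $\kappa$. For $t>0$, let

$$\Gamma_p(t)=p^{-2}\min_V\big\{I(X_p;V)+t\,\mathbb E\|X_p-V\|^2\big\},$$

and let $p^2D_p(t)$ be the distortion of a minimizer. Then, for all $t'>0$,

$$\Gamma_p(t')\le\Gamma_p(t)+(t'-t)D_p(t). \tag{11}$$

If independent channels are applied to disjoint tiles, the total information is at most the sum over the tiles. Tiling therefore gives

$$\Gamma_p(t)\longrightarrow\Gamma(t):=\inf_p\Gamma_p(t)=\inf_{D>0}\{R(D)+tD\}.$$

By the definition of $\kappa$, we have $\Gamma(t)=R(0^+)$ for $t\ge\kappa$, and $\Gamma(t)<R(0^+)$ for $t<\kappa$. Also $\Gamma(t)\ge\min(R(D),tD)$ for every $D>0$, so $\Gamma(t)\to R(0^+)$ as $t\to\infty$.

If $t>\kappa$, use (11) with $\kappa<t'<t$ to get $D_p(t)\to0$. If $t<\kappa$, use it with a $t'>t$ such that $\Gamma(t')>\Gamma(t)$ to get $\liminf_pD_p(t)>0$.

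Finally, apply Lemma 6 with $t=1/(2h^2)$. When $\sigma^2<1/(8\kappa)$, we can choose $h>2\sigma$ with $t>\kappa$, so $e(\sigma)=0$. When $\sigma^2>1/(2\kappa)$, we can choose $h<\sigma$ with $t<\kappa$, so $e(\sigma)>0$. $\square$

### 4.3 Special cases

Suppose, as in [9], that the gray levels are the integers $0,\dots,L$. Let $\bar H$ be the entropy per pixel of the stationary field. Rounding a reconstruction with distortion $D$ leaves an expected fraction of at most $4D$ wrong pixels, so Fano's inequality gives $R(0^+)=\bar H$. Three regimes occur.

**Vanishing error at every noise level.** Since $R(L^2)=0$, we have $\kappa=0$ exactly when $\bar H=0$. Hence $\sigma_c=\infty$ if and only if the entropy is zero, in agreement with the filtering theory of Furstenberg [8].

**A floor at every noise level.** Suppose that $\mathbf U(0)$ is nonconstant and independent of the field outside a finite window, as in a dead leaves model with bounded leaves. Even if the clean field is revealed outside that window, one is left with a finite-dimensional Gaussian observation. Its posterior is equivalent to its prior, under which $\mathbf U(0)$ is nonconstant. Thus $\sigma_c=0$, which is the situation described in [12].

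**A phase transition.** The remaining regime is dense among fields of positive entropy.

**Proposition 2** *Let $\mathbf U$ be stationary, with values in $\{0,\dots,L\}$ and positive entropy, and let $\gamma>0$. There is a jointly stationary field $\mathbf U^*$ with the same gray levels such that $\mathbb P(\mathbf U^*(0)\ne\mathbf U(0))\le\gamma$ and $0<\sigma_c(\mathbf U^*)<\infty$.*

The proof is in Appendix B.

## 5 Conclusion

The $W$-oracle measures how hard the non-oracle problem is. Its spread determines the Bayes risk up to constants and a bounded change of bandwidth. For bounded images, a multiple of the spread is attainable from the noisy image, up to a trace term. For bounded stationary models, the slope of the rate-distortion function at zero decides whether the error has a floor at every noise level or vanishes below a critical one.

We have not treated the endpoint bandwidths $\sqrt2\sigma$ and $2\sigma$, and we do not know whether the factor $d$ in (7) is necessary. We also make no claim that the estimator can be computed efficiently.

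## A Sharpness of the thresholds

**The threshold $\sqrt2\sigma$.** Fix $\sqrt2\sigma<\beta<h$. Let $X$ be uniform on the canonical basis of $\mathbb R^M$ multiplied by $a=\beta\sqrt{\log M}$. By symmetry, the Sinkhorn coupling has

$$\mathbb P(X'=X)=\big(1+(M-1)M^{-\beta^2/h^2}\big)^{-1}\longrightarrow0,$$

so $S(h)\sim2a^2$. The largest noise coordinate is $(1+o(1))\sigma\sqrt{2\log M}$ in probability. The largest coordinate of $Y$ therefore identifies $X$ with probability tending to one, and $\mathrm{MMSE}(\sigma)=o(a^2)$.

**The threshold $2\sigma$.** Fix $h<2\sigma$ and put $\varrho=e^{-a^2/(2h^2)}$. For any law on $\{0,a\}$, let $w_0,w_1$ be the diagonal probabilities of the Sinkhorn coupling, and let $w$ be each off-diagonal probability. The product form (1) gives $w^2=\varrho^2w_0w_1\le\varrho^2/4$. Hence $S(h)\le a^2\varrho$.

For the uniform law, rounding an estimator to $\{0,a\}$ yields a test, whose error probability is at least $\Phi(-a/(2\sigma))$. Thus

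$$\mathrm{MMSE}(\sigma)\ge\frac{a^2}4\,\Phi\Big(-\frac a{2\sigma}\Big)=e^{-(1+o(1))a^2/(8\sigma^2)}. \tag{12}$$

It follows that $\mathrm{MMSE}(\sigma)/S(h)\to\infty$ as $a\to\infty$. This completes the proof of Theorem 1.

For Theorem 2, take $p=1$, $L=a$ and $\mathbf u\in\{0,a\}^N$. The filter has rank at most two, so the right side of (7) is at most $C(a^2\varrho+2\sigma^2\Lambda/N)$. If the pixels are independent and uniform, the average error of any estimator is at least the lower bound in (12). Letting $N\to\infty$ and then $a\to\infty$ rules out every constant $C$. $\square$

## B Vanishing error with positive entropy

*Proof (of Proposition 2)* We use three published facts.

- Let $\bar d$ be the least probability of disagreement at the origin over stationary couplings. Stationary laws on a finite alphabet form a complete metric space under $\bar d$, and $\bar H$ is continuous on it. See [4]; the proofs are the same on $\mathbb Z^2$.
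- Ekeland's principle [7]: if $F\ge0$ is continuous on a complete metric space with distance $\rho$, then for every point $\mu$ and every $K>0$ there is a point $\nu$ with $F(\nu)+K\rho(\mu,\nu)\le F(\mu)$ and $F(\nu)\le F(\nu')+K\rho(\nu,\nu')$ for all $\nu'$.
- The strong functional representation lemma [13]: any pair $(X,V)$ with $I=I(X;V)<\infty$ can be realized as $V=g(X,\zeta)$, where $\zeta$ is independent of $X$ and $H(V|\zeta)\le I+\log(I+1)+C$ for a universal $C$.

Apply Ekeland's principle to $\bar H$, with $\mu$ the law of $\mathbf U$. Then $\bar d(\mu,\nu)\le\log(L+1)/K$. For large $K$, this is less than $\gamma$, and $\bar H(\nu)>0$ by continuity. By Theorem 4 and Section 4.3, it suffices to prove $\kappa(\nu)\le4K$.

For the law $\nu$, take a minimizer $V$ of $\Gamma_p(4K)$ and round it to the nearest gray levels. This does not increase the information, and the expected number of wrong pixels is at most $4\mathbb E\|X_p-V\|^2$. Apply the representation lemma to the rounded pair and fix a value of $\zeta$ at least as good as the average. We obtain a deterministic map $g$ such that

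$$H(g(X_p))+K\,\mathbb E\,\#\{i:g(X_p)_i\ne(X_p)_i\}\le p^2\Gamma_p(4K)+O(1+\log p).$$

Apply $g$ to the tiles of a grid with an independent uniform offset. The resulting stationary law $\nu'$ satisfies

$$\bar H(\nu)\le\bar H(\nu')+K\bar d(\nu,\nu')\le\Gamma_p(4K)+O\big((1+\log p)/p^2\big).$$

Letting $p\to\infty$ gives $R(0^+)=\bar H(\nu)\le R(D)+4KD$ for every $D>0$. Hence $\kappa(\nu)\le4K$. $\square$
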